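# A SHORT PROOF OF EXISTENCE AND UNIQUENESS FOR THE DENSITY ESTIMATES OF GOOD AND GASKINS

Claude

*Autonomous unpublished manuscript*

De Montricher, Tapia and Thompson proved that both maximum penalized likelihood estimates of Good and Gaskins exist and are unique. This paper derives their theorem, for both penalties at once, from one elementary inequality which makes every maximizing sequence a Cauchy sequence. The existence and uniqueness proof uses no weak compactness, no differentiation of functionals and no auxiliary optimization problems. The structure of the estimates then follows quickly. The first is a positive exponential spline and may be computed without the nonnegativity constraint. The second may not be so computed, whatever the sample, when only the second derivative is penalized. The companion results for reproducing kernel Hilbert spaces are also recovered, including the polynomial spline form of the Sobolev space estimate on each interval where it is positive.

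*Key words and phrases.* Density estimation, penalized likelihood, parallelogram law, spline.

## 1. Introduction.

Let $x_1,\dots,x_N$ be a sample from an unknown density on an open interval $\Omega$, with $N\ge1$ and ties allowed. The likelihood is unbounded over most infinite dimensional classes of densities, so one introduces a roughness penalty $\Phi$ on a class $H(\Omega)$. A *maximum penalized likelihood estimate* is a solution of

$$\text{maximize}\ \ \prod_{i=1}^N v(x_i)\,e^{-\Phi(v)};\quad\text{subject to}\ \ v\in H(\Omega),\ \ \int_\Omega v=1,\ \ v\ge0. \tag{1.1}$$

Good and Gaskins (1971) proposed two penalties on $\Omega=\mathbb R$. In terms of $u=v^{1/2}$ they are

$$\Phi_1(v)=\alpha\int \frac{(v')^2}{v}=4\alpha\int (u')^2,\qquad u\in H^1(\mathbb R),\quad \alpha>0, \tag{1.2}$$

$$\Phi_2(v)=\alpha\int (u')^2+\beta\int (u'')^2,\qquad u\in H^2(\mathbb R),\quad \alpha\ge0,\ \beta>0. \tag{1.3}$$

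Their *alternate approach* is to optimize over $u$ of arbitrary sign and square the result.

The main theorem of de Montricher, Tapia and Thompson (1975), referred to below as MTT, is that both estimates exist and are unique. MTT show further that the first estimate is a positive exponential spline which the alternate approach finds correctly. By an example with $N=1$, $\alpha=0$, $\beta=2$, they show that this approach can miss the second.

Two things make the theorem difficult. The constraint $\int u^2=1$ is not convex, and the penalties do not control the $L^2$ norm. MTT respond by adding $\lambda\int u^2$ to the penalty and solving the resulting family of problems by weak compactness. They must then prove that the auxiliary solution lies outside the unit ball of $L^2$ for small $\lambda$. This takes a Green's function estimate for the first penalty, and interpolation inequalities with a tuned family of test functions for the second (their Propositions 3.2, 4.2 and 4.5). A segment drawn to the auxiliary solution finally shows that the maximizer over the ball lies on the sphere.

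The present proof rests on two observations. First, the far end of the segment need not solve any problem: one tall, wide Gaussian will do. Second, the segment shows that a point $m$ of the ball falls short of the supremum by at least a fixed multiple of $1-\int m^2$. When $m$ is the midpoint of two unit vectors $u$ and $w$, this quantity is $\frac14\int(u-w)^2$, exactly the term that the penalty lacks. Both difficulties disappear together.

Section 2 contains the general theory. The existence and uniqueness proof for the Good and Gaskins estimates consists of Lemmas 2.1 and 2.2 and Theorem 2.3. Theorems 2.1 and 2.2 recover the Hilbert space results of MTT and are not used afterwards. Section 3 treats the first estimate. Section 4 treats the second, and shows that the alternate approach fails for every sample and every $\beta>0$ when $\alpha=0$.

Several ingredients are due to others. The concavity in $u$, the segment crossing the sphere, the use of broad test functions and the differential equations for the splines all occur in MTT. Obtaining a Cauchy sequence from the parallelogram law is the classical proof of the projection theorem; see Riesz (1934). What is offered as new is Lemma 2.2 and its use in place of the auxiliary problems.

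Among later works, Tapia and Thompson (1978) give an account of the theory, Klonias (1982) and Eggermont and LaRiccia (1999, 2001) study the first estimate in depth, and Klonias (1984) considers general penalties on $v^{1/2}$. Silverman (1982) reaches an unconstrained convex problem by penalizing $\log v$ instead. Kozdoba, Perets and Mannor (2023) put $\int u^2$ into the penalty and drop the normalization. Rescaling such a solution to unit mass multiplies the penalty by a data-dependent factor, so it does not by itself settle (1.1) for prescribed $\alpha$ and $\beta$. The comparison above is with the proof of MTT, the only proof for both estimates that I have examined in full. I know of no simpler earlier one.

## 2. General theory of penalized likelihood estimators.

Let $H$ be a real Hilbert space of functions on $\Omega$ in which point evaluations are continuous, that is, a reproducing kernel Hilbert space. Let $Q(u)=Q(u,u)$ be a continuous nonnegative quadratic form on $H$. Put

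$$J(u)=\sum_{i=1}^N\log|u(x_i)|-Q(u)\in[-\infty,\infty),$$

$$K_0=\{u\in H: u(x_i)\ge0\ \text{for all } i\},\qquad K_+=\{u\in H: u\ge0\ \text{on }\Omega\}.$$

The sets $K_+\subset K_0$ are closed convex cones, $e^J$ is continuous on $H$, and $J$ is concave on $K_0$. Concavity of the logarithm and the parallelogram law for $Q$ give

$$J\Big(\frac{u+w}2\Big)\ge\tfrac12J(u)+\tfrac12J(w)+\tfrac14Q(u-w),\qquad u,w\in K_0. \tag{2.1}$$

Moreover, $J$ is bounded above on the set where $\|u\|_H^2\le1+Q(u)$. Indeed, continuity of the evaluations gives a constant $C$ such that on this set

$$J(u)\le C+\tfrac N2\log(1+Q(u))-Q(u). \tag{2.2}$$

**LEMMA 2.1.** *Let $D\subset H$ be closed and let $M=\sup_DJ$ be finite. Suppose that for some $\gamma>0$*

$$\gamma\|u-w\|_H^2\le 2M-J(u)-J(w)\qquad\text{for all } u,w\in D. \tag{2.3}$$

*Then $J$ has exactly one maximizer in $D$, and every maximizing sequence converges to it.*

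PROOF. By (2.3) a maximizing sequence is Cauchy. Its limit lies in $D$, and is a maximizer because $e^J$ is continuous. By (2.3) again, any two maximizers coincide. ∎

**THEOREM 2.1.** *Let $Q(v)=\|v\|_H^2$. Then $J$ has a unique maximizer in every closed convex set $D\subset K_0$ that contains a function positive at all sample points. In particular, if integration is continuous on $H$ and some density in $H$ is positive at all sample points, then (1.1) with $H(\Omega)=H$ and $\Phi=Q$ has a unique solution.*

PROOF. The supremum $M$ is finite by (2.2) and the hypothesis. For $u,w\in D$ the left side of (2.1) is at most $M$, so (2.3) holds with $\gamma=\frac12$. For the last statement, take $D$ to be the set of densities in $H$. ∎

For a finite interval $\Omega=(a,b)$ and an integer $s\ge1$, let $H_0^s(a,b)$ be the Sobolev space of order $s$ whose members vanish at $a$ and $b$ together with their first $s-1$ derivatives. Its squared norm is $\int(v^{(s)})^2$.

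**THEOREM 2.2.** *Problem (1.1) on $H_0^s(a,b)$ with $\Phi(v)=\int(v^{(s)})^2$ has a unique solution $v$. On each open interval $I$ where $v>0$, it is a polynomial spline of degree at most $2s$ and class $C^{2s-2}$, whose knots are exactly the sample points in $I$.*

PROOF. Repeated integration from $a$ gives $\sup|v|\le(b-a)^{s-1/2}\|v\|_H$, so evaluation and integration are continuous. A multiple of $(t-a)^s(b-t)^s$ is a positive density in the space. Hence Theorem 2.1 applies.

If $h\in C_c^\infty(I)$ and $\int h=0$, then $v+\varepsilon h$ is admissible for small $|\varepsilon|$. Differentiating at $\varepsilon=0$ gives $2\int v^{(s)}h^{(s)}=\sum_i h(x_i)/v(x_i)$. Thus the distribution $2(-1)^sv^{(2s)}-\sum_i\delta_{x_i}/v(x_i)$ annihilates all such $h$, and so is constant on $I$. Integrating $2s$ times, we get

$$v(t)=P(t)+\frac{(-1)^s}{2\,(2s-1)!}\sum_{x_i\in I}\frac{(t-x_i)_+^{2s-1}}{v(x_i)},\qquad t\in I,$$

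where $P$ is a polynomial of degree at most $2s$. ∎

Outside these intervals $v$ is zero. This is also the sense in which MTT prove the spline property; neither argument shows that the number of such intervals is finite.

We now turn to penalties on the square root of the density. For the rest of the paper $\|\cdot\|$ is the norm of $L^2(\mathbb R)$, and

$$H=H^s(\mathbb R),\qquad Q(u)=\sum_{k=1}^s a_k\|u^{(k)}\|^2,\qquad s\ge1,\ \ a_k\ge0,\ \ a_s>0. \tag{2.4}$$

We set $\|u\|_H^2=\|u\|^2+Q(u)$. This norm is equivalent to the usual one, since $\|u^{(k)}\|^2\le\|u\|^2+\|u^{(s)}\|^2$ for $k\le s$ by Plancherel's theorem. Evaluations are continuous, since $u(x)^2\le2\|u\|\,\|u'\|$.

Let $K$ be either $K_0$ or $K_+$, and put

$$S=\{u\in K:\|u\|=1\},\qquad M=\sup_SJ .$$

The set $S$ is closed. The number $M$ is finite, by (2.2) and because $S$ contains a normalized Gaussian.

**LEMMA 2.2.** *There is a constant $c\in(0,1)$ such that*

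$$J(m)\le M-c\,(1-\|m\|^2)\qquad\text{for all } m\in K\ \text{with}\ \|m\|\le1. \tag{2.5}$$

PROOF. For $A,R>0$ the function $z(t)=A\exp(-t^2/R^2)$ belongs to $K$, and $\|z^{(k)}\|^2$ is a constant multiple of $A^2R^{1-2k}$. As $R\to\infty$ we therefore have $\|z\|\to\infty$, $Q(z)\to0$ and $J(z)\to N\log A$. Fix $A$ and then $R$ so large that

$$\|z\|>1,\qquad J(z)\ge M+1.$$

Let $m$ be as in (2.5); we may assume $J(m)>-\infty$. The segment from $m$ to $z$ meets $S$ at a point $(1-\theta)m+\theta z$ with $0\le\theta<1$. Concavity and the triangle inequality give

$$M\ge(1-\theta)J(m)+\theta(M+1),\qquad 1\le\|m\|+\theta\|z\|.$$

Consequently

$$M-J(m)\ \ge\ \frac{\theta}{1-\theta}\ \ge\ \theta\ \ge\ \frac{1-\|m\|}{\|z\|}\ \ge\ \frac{1-\|m\|^2}{2\|z\|}.$$

Take $c=1/(2\|z\|)$. ∎

**THEOREM 2.3.** *For every $Q$ of the form (2.4), and for either cone $K$, the functional $J$ has a unique maximizer in $S$. Every maximizing sequence converges to it in $H^s(\mathbb R)$.*

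PROOF. For $u,w\in S$ the midpoint $m=(u+w)/2$ lies in $K$ and satisfies $1-\|m\|^2=\frac14\|u-w\|^2$. By (2.1) and (2.5),

$$\tfrac12J(u)+\tfrac12J(w)+\tfrac14Q(u-w)\ \le\ J(m)\ \le\ M-\tfrac c4\|u-w\|^2 .$$

Since $c<1$, this gives (2.3) with $\gamma=c/2$, and Lemma 2.1 applies. ∎

Existence and uniqueness are now established, and what remains is to describe the maximizers. Write $u_+$ for the maximizer when $K=K_+$, and $u_0$ for the maximizer when $K=K_0$. Since $K_+\subset K_0$, uniqueness shows that

$$u_+=u_0\ \ \text{if } u_0\ge0,\qquad J(u_+)<J(u_0)\ \ \text{otherwise}. \tag{2.6}$$

**LEMMA 2.3.** *The number $\lambda=N-2Q(u_0)$ satisfies $0<\lambda\le N$, and in the sense of distributions*

$$2\sum_{k=1}^s(-1)^ka_ku_0^{(2k)}+\lambda u_0=\sum_{i=1}^N\frac{\delta_{x_i}}{u_0(x_i)}. \tag{2.7}$$

PROOF. Take $K=K_0$. For $m=\tau u_0$ with $0<\tau<1$, inequality (2.5) reads

$$N\log\tau+(1-\tau^2)Q(u_0)\le-c(1-\tau^2).$$

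Dividing by $1-\tau^2$ and letting $\tau\uparrow1$ gives $\lambda\ge2c>0$. The bound $\lambda\le N$ holds because $Q\ge0$.

Since $J(u_0)$ is finite, $u_0(x_i)>0$ for all $i$. Hence for $h\in C_c^\infty(\mathbb R)$ and small $|\varepsilon|$, the function $(u_0+\varepsilon h)/\|u_0+\varepsilon h\|$ lies in $S$. The derivative of $J$ along this curve vanishes at $\varepsilon=0$:

$$\sum_i\frac{h(x_i)}{u_0(x_i)}-2Q(u_0,h)-\big(N-2Q(u_0)\big)\int u_0h=0 .$$

This is (2.7). ∎

In the present notation the alternate approach is the problem

$$\text{maximize}\ \ J(w);\quad\text{subject to}\ \ w\in H^s(\mathbb R),\ \ \|w\|=1. \tag{2.8}$$

To discuss it we use two standard facts (Gilbarg and Trudinger (1983), Lemmas 7.6 and 7.7): if $w\in H^1$, then $|w|\in H^1$, and $w'=0$ almost everywhere on $\{w=0\}$. Suppose $u,w\in H^s$ and $u^2=w^2$. The zero sets of $u-w$ and $u+w$ then cover the line. Applying the second fact repeatedly to these two functions gives $|u^{(k)}|=|w^{(k)}|$ almost everywhere for $k\le s$. Thus

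$$u,w\in H^s(\mathbb R)\ \text{ and }\ u^2=w^2\quad\text{imply}\quad J(u)=J(w). \tag{2.9}$$

## 3. The estimator of Good and Gaskins with the first penalty.

Take $s=1$ and $Q(u)=2\alpha\|u'\|^2$. The map $u\mapsto u^2$ is a bijection from $\{u\in K_+:\|u\|=1\}$ onto the densities admissible for (1.2). The penalized likelihood of $u^2$ is $e^{2J(u)}$.

For $\kappa>0$ let $E_\kappa(t)=e^{-\kappa|t|}/(2\kappa)$, so that $-E_\kappa''+\kappa^2E_\kappa=\delta_0$.

**THEOREM 3.1.** *For every sample and every $\alpha>0$, the first estimate of Good and Gaskins exists, is unique and equals $u_+^2$. Both $u_+$ and $u_+^2$ are positive exponential splines with knots exactly at the sample points. The solutions of (2.8) are $\pm u_+$, so the alternate approach yields this estimate.*

PROOF. The first assertion is Theorem 2.3 with $K=K_+$. Equation (2.7) reads

$$-4\alpha u_0''+\lambda u_0=\sum_i\frac{\delta_{x_i}}{u_0(x_i)},\qquad\lambda>0 .$$

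The homogeneous equation has no nonzero solution in $L^2(\mathbb R)$. Hence

$$u_0(t)=\frac1{4\alpha}\sum_{i=1}^N\frac{E_\kappa(t-x_i)}{u_0(x_i)},\qquad \kappa=\Big(\frac{\lambda}{4\alpha}\Big)^{1/2}. \tag{3.1}$$

This function is positive, so $u_+=u_0$ by (2.6). On an interval free of sample points, $u_+$ is a linear combination of $e^{\pm\kappa t}$, and $u_+^2$ is a linear combination of $1$ and $e^{\pm2\kappa t}$. Both are continuous, and by (3.1) their derivatives jump at every sample point.

Finally, let $w\in H^1$ with $\|w\|=1$. By (2.9), $J(w)=J(|w|)\le J(u_+)$, with equality exactly when $|w|=u_+$. As $u_+>0$ and $w$ is continuous, this means $w=\pm u_+$. ∎

## 4. The estimator of Good and Gaskins with the second penalty.

Take $s=2$ and $Q(u)=\frac12(\alpha\|u'\|^2+\beta\|u''\|^2)$. The densities admissible for (1.3) are again the functions $u^2$ with $u\in K_+$ and $\|u\|=1$, and their penalized likelihood is $e^{2J(u)}$. MTT call the density obtained by using $K_0$ in place of $K_+$ the *pseudo* maximum penalized likelihood estimate.

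**THEOREM 4.1.** *For every sample and all $\alpha\ge0$, $\beta>0$, the second estimate of Good and Gaskins and the pseudo estimate exist and are unique. They are $u_+^2$ and $u_0^2$, respectively.*

PROOF. Apply Theorem 2.3 to each of the two cones. ∎

The number $\lambda\in(0,N]$ of Lemma 2.3 decides whether the two estimates agree.

**PROPOSITION 4.1.** *Suppose $\alpha^2<4\beta\lambda$, as is the case for every sample and every $\beta>0$ when $\alpha=0$. Then $u_0$ changes sign and the two estimates are distinct. Moreover, the second estimate is not the square of any solution of (2.8).*

PROOF. Let $x^*=\max_ix_i$. By (2.7),

$$\beta u_0^{(4)}-\alpha u_0''+\lambda u_0=0\qquad\text{on }(x^*,\infty).$$

Since $\alpha^2<4\beta\lambda$, the characteristic roots are $\pm p\pm q\sqrt{-1}$ with $p,q>0$. Square integrability forces $u_0(t)=Be^{-pt}\cos(qt+\varphi)$ on this half-line. Here $B\ne0$, because $u_0$ is continuous and $u_0(x^*)>0$. So $u_0$ changes sign.

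By (2.9) and (2.6), every $w\in H^2$ with $w^2=u_+^2$ satisfies $J(w)=J(u_+)<J(u_0)$. Such a $w$ is therefore neither $u_0$ nor a solution of (2.8). ∎

**COROLLARY 4.1.** *For $N=1$ and $\alpha=0$, the alternate approach produces exactly one density, and it is not the second estimate.*

PROOF. When $N=1$, either $w$ or $-w$ lies in $K_0$ for each $w\in H^2$. Since $J(-w)=J(w)$, the solutions of (2.8) are exactly $\pm u_0$. Now apply Proposition 4.1. ∎

This contains the counterexample of MTT.

REMARK. The hypothesis of Proposition 4.1 cannot be dropped. Suppose $\alpha^2\ge4\beta\lambda$, which is so whenever $\alpha^2\ge4\beta N$. The characteristic polynomial is then $\beta(r^2-p^2)(r^2-q^2)$ with $p,q>0$. The argument for (3.1) gives

$$u_0(t)=\frac1\beta\sum_{i=1}^N\frac{(E_p*E_q)(t-x_i)}{u_0(x_i)}>0,$$

so $u_0=u_+$ by (2.6). The distinctness asserted in Proposition 4.1 of MTT must therefore be read as their proof indicates: the two estimates can differ. They do so precisely when $\alpha^2<4\beta\lambda$.
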